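# On Probabilistic Graphical Models as Constant-Depth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every sigmoid neural network performs exact inference in a specially built infinite tree-structured graphical model. We address the converse question: which graphical models have inference that is a forward pass? Given a binary pairwise Markov network whose coupling matrix has bounded spectral norm, we build a sigmoid network by copying its nodes. The depth and the number of copies do not depend on the size of the model. We prove that this one network approximates the true marginals under all evidence at once, unless a small change in the couplings can create long-range order. In the presence of long-range order, no network of bounded Lipschitz constant succeeds. No mean-field, tree or convexity assumption is needed. We also show that ReLU networks with a polynomially bounded product of layer norms have the same expressive power as polynomial-size Markov networks with stable inference.

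## 1 Introduction

Li et al. (2024) showed that forward propagation in a sigmoid deep neural network (DNN) is exact inference in a probabilistic graphical model (PGM). Their PGM is an infinite tree, obtained by copying each neuron $L$ times and dividing the weights by $L$. It is built to fit the network, and its couplings vanish as $L\to\infty$. Their result does not say whether a given PGM, with loops and couplings of ordinary strength, is itself a neural network. Knowing this would provide:

- A criterion for when a single forward pass can replace iterative inference.
- An explicit architecture for the denoisers that diffusion models must learn.
- A comparison of the expressive power of finite DNNs and finite PGMs.

In this paper we apply copying in the opposite direction. From a binary Markov network with coupling matrix $J$, we build a tanh network of depth $O(\log(1/\varepsilon))$ with $\tilde O(\varepsilon^{-4})$ copies of each node per layer. Let $\rho_\gamma(J)$ be the strongest long-range order attainable under any evidence when $J$ is changed by at most $\gamma$ in spectral norm. Our main result bounds the worst-case root-mean-square error in the marginals of an $n$-node model:

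$$
\text{our network: }\ \mathrm{err}\le\varepsilon+C\rho_\gamma(J),\qquad
\text{any }\Lambda\text{-Lipschitz map: }\ \mathrm{err}\ge\frac{\rho_0(J)}2-\frac{\Lambda+1}{\sqrt n}.
$$

The constants depend only on $\gamma$ and a bound on $\|J\|$. Thus, up to small changes in the couplings, long-range order is the only obstruction to constant-depth inference. We then combine this with a finite PGM for ReLU networks to obtain an equivalence of model classes.

The closest earlier result is due to Mei and Wu (2023). They approximate the denoiser of an Ising model by unrolling variational inference, assuming that a convex variational approximation is accurate. Its error remains in their bound however large the network is. Their general estimate of its square is of order $\|J\|_F^2/n$, which does not vanish on a lattice at any fixed temperature. Goel et al. (2020) relate restricted Boltzmann machines to two-layer networks when all visible nodes but one are observed. Moore (2025) realizes shallow tanh networks in Ising models.

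Our proof borrows from sampling theory. Bauerschmidt and Bodineau (2019) wrote an Ising model as a log-concave mixture of product measures when the spectrum of $J$ has width below one. In that regime, Montanari and Ren (2026) use constant-time Langevin dynamics to prove that the free energy is local, and Chen et al. (2025) sample in parallel time $O(\log^4(n/\varepsilon))$. Parallelizing Langevin dynamics by Picard iteration follows Shen and Lee (2019) and Anari et al. (2024). Deriving functional inequalities from covariance bounds under all fields follows Chen and Eldan (2022) and Mikulincer and Shenfeld (2024). We add three steps: the absence of long-range order yields an approximate Lipschitz bound, an approximate bound suffices, and one fixed draw of noise serves for all evidence.

## 2 Background: Markov Networks, Stability and Long-Range Order

Norms are Euclidean for vectors and spectral for matrices. A binary pairwise Markov network (MN), or Ising model, has a symmetric coupling matrix $J$, a field $h\in\mathbb R^n$, and distribution

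$$
\mu_{J,h}(x)=\exp\big(\tfrac12x^\top Jx+\langle h,x\rangle-F_J(h)\big),\qquad x\in\{-1,1\}^n.
$$

The field carries the evidence. A noisy observation of node $i$ shifts $h_i$, and an exact observation is the limit $h_i\to\pm\infty$. The marginals are given by the mean $m_J(h)=\nabla F_J(h)$, and the covariance is $\mathrm{Cov}_{J,h}=\nabla^2F_J(h)$. We measure the error of an inference map $f$ by

$$
\mathrm{err}_J(f)=\sup_{h\in\mathbb R^n}\|f(h)-m_J(h)\|/\sqrt n .
$$

A model has *long-range order* when its covariance has an eigenvalue of order $n$. This happens when phases with different means coexist, as in a ferromagnet at low temperature. Define

$$
\rho_\gamma(J)=\sup_{E=E^\top,\ \|E\|\le\gamma}\ \sup_h\ \sqrt{\|\mathrm{Cov}_{J+E,h}\|/n}\ \in[0,1].
$$

We call $J$ *$(\chi,\delta)$-stable* if

$$
\|m_J(h)-m_J(h')\|\le\chi\|h-h'\|+\delta\sqrt n\qquad\text{for all }h,h'. \tag{1}
$$

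For $\delta=0$, this says that $\|\mathrm{Cov}_{J,h}\|\le\chi$ for every field.

## 3 The Construction of Constant-Depth Networks

Let $A=J+\|J\|I$. This matrix is positive semidefinite and defines the same MN as $J$. Fix $\eta\in(0,1)$ and positive integers $M,R,D$.

a. In each of $D$ layers, make $L=R(M+1)$ copies of every node. Index the copies by $(r,k)$, where $1\le r\le R$ and $0\le k\le M$.

b. For $j<k$, connect the copies $(r,j)$ in one layer to the copies $(r,k)$ in the next, with weight matrix $\eta(1-\eta)^{k-1-j}A$.

c. Independently for each $r$, draw biases $g_{r,0}\sim\mathcal N(0,A)$ and $g_{r,k+1}\sim\mathcal N((1-\eta)g_{r,k},2\eta A)$. Draw them once and use them in every layer.

d. Feed $h$ to every layer, and average the copies $(r,M)$ of the last layer.

The result is a deterministic feedforward network. Starting from $u^{(0)}=0$, it computes

$$
u^{(\ell)}_{r,k}=\tanh\Big(h+g_{r,k}+\sum_{j<k}\eta(1-\eta)^{k-1-j}A\,u^{(\ell-1)}_{r,j}\Big),\qquad
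\mathsf N(h)=\frac1R\sum_{r=1}^Ru^{(D)}_{r,M}. \tag{2}
$$

It connects only copies of equal or adjacent nodes. Each hidden weight matrix has norm at most $2\|J\|$.

An ordinary forward pass replaces each variable by its mean, which discards the fluctuations that matter in a loopy model. Here the biases restore those fluctuations. For fixed $r$, the copies trace a Langevin trajectory of the local fields, with $k$ playing the role of time. The trajectory lies across the width of the network, and each layer refines all of it at once.

**Theorem 3.1 (Matching Probabilities).** *For all $B,\chi>0$ there is a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12]$ there are parameters $\eta,M,R,D$, depending only on $B,\chi,\varepsilon$, with*

$$
D\le C\log(1/\varepsilon),\qquad L\le C\varepsilon^{-4}\log^2(1/\varepsilon),
$$

*such that for every $n$, every $\delta\ge0$ and every $(\chi,\delta)$-stable $J$ with $\|J\|\le B$,*

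$$
\mathrm{err}_J(\mathsf N)\le\varepsilon+C\delta
$$

*with probability at least $1-\varepsilon$ over the biases.*

The copies also capture correlations. The log-likelihood gradient of a conditional random field (CRF) is a difference of two derivatives of $F$, one with the outputs observed and one without. By the next theorem, each can be read from one forward pass.

**Theorem 3.2 (Matching Gradients).** *In the same setting, fix a symmetric matrix $S$ with zero diagonal and $\|S\|\le1$. With probability at least $1-\varepsilon$, for all $h$,*

$$
\Big|\frac1{2R}\sum_r\big\langle u^{(D)}_{r,M},Su^{(D)}_{r,M}\big\rangle-\frac{d}{d\theta}F_{J+\theta S}(h)\Big|_{\theta=0}\Big|\le(\varepsilon+C\delta)\,n.
$$

These two theorems are proved in Appendices A and B. The next two, proved in Appendix C, identify when their hypothesis holds and show that it cannot be avoided.

**Theorem 3.3 (Long-Range Order Controls the Error).** *For every $\gamma>0$, every $J$ is $(5/\gamma,\,5\rho_\gamma(J))$-stable. Hence, if $\|J\|\le B$, the network of Theorem 3.1 with $\chi=5/\gamma$ satisfies*

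$$
\mathrm{err}_J(\mathsf N)\le\varepsilon+C(B,\gamma)\,\rho_\gamma(J)
$$

*with probability at least $1-\varepsilon$. Conversely, every $\Lambda$-Lipschitz map $f$ satisfies*

$$
\mathrm{err}_J(f)\ge\tfrac12\rho_0(J)-(\Lambda+1)/\sqrt n.
$$

Consider a sequence $(J_n)$ of models on $n\to\infty$ nodes. Call it *feedforward* if, for each $\varepsilon>0$, one choice of $\eta,M,R,D$ gives $\mathrm{err}_{J_n}(\mathsf N)\le\varepsilon$ for all large $n$, with suitable biases. A *$\gamma$-perturbation* is a sequence $(J_n+E_n)$ with $E_n$ symmetric and $\|E_n\|\le\gamma$.

**Theorem 3.4 (Dichotomy).** *If $\sup_n\|J_n\|<\infty$, the following are equivalent.*

1. *For some $\gamma>0$, $\rho_\gamma(J_n)\to0$.*
2. *For some $\chi$ and some $\delta_n\to0$, $J_n$ is $(\chi,\delta_n)$-stable.*
3. *For some $\gamma>0$, every $\gamma$-perturbation is feedforward.*
4. *For some $\gamma>0$, every $\gamma$-perturbation admits, for each $\varepsilon>0$, maps with Lipschitz constants bounded in $n$ and error at most $\varepsilon$ for all large $n$.*

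Condition 4 places no limit on architecture, width or computation. Whenever arbitrary Lipschitz maps succeed in this robust sense, the explicit network (2) succeeds too.

## 4 Implications and Extensions

**Models covered.** Suppose the Gibbs sampler has spectral gap at least $1/(\chi n)$ under every field. The Poincaré inequality applied to linear functions then shows that $J$ is $(\chi,0)$-stable. This covers every $J$ whose spectrum has width $w<1$, with $\chi=1/(1-w)$ (Eldan et al., 2022). With high probability it also covers the Sherrington–Kirkpatrick model at inverse temperature below $1/2$ (Wang, 2026).

For ferromagnets, covariances are nonnegative and largest at zero field (Ding et al., 2023). Theorem 3.1 therefore covers boxes in $\mathbb Z^d$ at every temperature above the critical one, where the susceptibility is finite (Aizenman et al., 1987).

For any $(\chi,0)$-stable model, replacing $\varepsilon$ by $\varepsilon/\sqrt n$ makes *every* marginal accurate to $\varepsilon$ at depth $O(\log(n/\varepsilon))$.

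**Diffusion models.** Let $X\sim\mu_{J,h}$ and let $G$ be standard Gaussian. Then

$$
\mathbb E[X\mid tX+\sqrt t\,G=y]=m_J(h+y).
$$

If some nodes are latent, we pad $y$ with zeros. A single network (2) thus approximates the denoiser at every noise level and every input, with no variational error. Mei and Wu conjecture that their assumption holds for Wigner, multi-species and orthogonally invariant couplings. Theorem 3.1 gives the network approximation for all of these whenever the spectral width stays below some $w<1$, without needing that conjecture.

**Perturbations are needed.** Condition 1 cannot be replaced by $\rho_0(J_n)\to0$. A disjoint union of $\sqrt n$ low-temperature Curie–Weiss models of equal size has $\rho_0\le n^{-1/4}$. Yet its mean moves by order $\sqrt n$ between the fields $\pm s\mathbf 1$, with a constant that does not shrink as $s\downarrow0$. It is therefore not feedforward.

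**Critical points.** Suppose that for every $\gamma>0$, some $\gamma$-perturbation $(J'_n)$ of $(J_n)$ satisfies the conditions of Theorem 3.4. This includes the boundary of the high-temperature region. Let

$$
\omega(s)=\limsup_n\ \sup_{\|h-h'\|\le s\sqrt n}\|m_{J_n}(h)-m_{J_n}(h')\|/\sqrt n .
$$

Dropping the index $n$, we have $|F_J-F_{J'}|\le\gamma n/2$, so convexity gives

$$
\langle m_{J'}(h)-m_J(h),w\rangle\le\gamma n+\langle m_J(h+w)-m_J(h),w\rangle.
$$

Taking $\|w\|=\sqrt{\gamma n}$ shows that $\limsup_n\mathrm{err}_{J_n}(m_{J'_n})\le\sqrt\gamma+\omega(\sqrt\gamma)$. If $\omega(0+)=0$, networks built from $J'_n$ therefore reach any accuracy with depth and copies independent of $n$. If $\omega(0+)>0$, maps of bounded Lipschitz constant have $\limsup_n\mathrm{err}\ge\omega(0+)/2$. On this boundary, constant-depth inference is possible exactly when the marginals do not jump.

## 5 Application of the Theory: An Equivalence Between DNNs and PGMs

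Theorem 3.1 turns PGMs into DNNs. To compare the two classes, we also need a construction of polynomial size in the other direction.

### 5.1 A Finite Markov Network for ReLU Networks

An undirected edge transmits influence both ways. Li et al. suppress the backward influence by sending $L\to\infty$, and convex lifted networks use a similar weak-feedback limit (Zach and Estellers, 2019). We cancel it exactly, using the familiar description of a ReLU by complementarity constraints (Raghunathan et al., 2018).

We now allow *rectified Gaussian* nodes (Socci et al., 1997), whose base measure is $e^{-x^2/2}dx$ on $[0,\infty)$. A *mixed* MN has nodes of either kind and density proportional to $\exp(\frac12x^\top Jx+\langle h,x\rangle)$ with respect to the base measures. We require it to be normalizable for every $h$. We call it $(\chi,\delta)$-stable if (1) holds for $J-tI$ for all $t\ge0$. For binary models this agrees with Section 2.

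Consider a DNN with input $y$, $N$ hidden units, and layers

$$
u_k=\mathrm{act}(W_ku_{k-1}+U_ky+b_k),\qquad k=1,\dots,D,\qquad W_1=0. \tag{3}
$$

Fix $\beta\in(0,1)$ and $\lambda\ge1$. Set $\lambda_D=\lambda$ and $\lambda_{k-1}=4\lambda_k\max(1,\|W_k\|)/\beta$. Let $W$ be the block subdiagonal matrix with blocks $\lambda_kW_k/\lambda_{k-1}$, and let $c$ have blocks $\lambda_k(U_ky+b_k)$. Give each neuron two rectified Gaussian nodes, collected in $p,q\in[0,\infty)^N$, with Lebesgue density proportional to $e^{-\mathcal E}$, where

$$
\mathcal E(p,q)=\tfrac12\|p-q-Wp-c\|^2+\langle p,q\rangle .
$$

**Theorem 5.1 (Matching Activations).** *This is a pairwise MN with $\|J\|\le\beta$ and field affine in $y$. It is $(1/(1-\beta),0)$-stable. If the activation in (3) is ReLU, then for every input the unique mode satisfies $p_k=\lambda_ku_k$ exactly, and*

$$
\|\mathbb Ep_k/\lambda_k-u_k\|\le\lambda^{-1}\sqrt{2N/(1-\beta)}\qquad\text{for all }k.
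$$

### 5.2 Expressive Power

The DNN (3) outputs $\langle v,u_D\rangle+v_0$. Its *size* is its number of units plus the sum of the norms of its parameter matrices and vectors. Its *gain* is $\prod_k\max(2,\|W_k\|)$, a version of the product of spectral norms used in generalization bounds (Bartlett et al., 2017).

A CRF outputs $\langle v,m_J(Uy+b)\rangle+v_0$. Its size is $n+\|U\|+\|b\|+\|v\|+|v_0|$.

A class of models *represents* a sequence of functions $f_d:[-1,1]^d\to\mathbb R$ if, for all $d$ and $\varepsilon\in(0,\frac12]$, some member of size $(d/\varepsilon)^{O(1)}$ is uniformly within $\varepsilon$ of $f_d$.

**Theorem 5.2 (Equivalence).** *The following classes represent the same sequences of functions:*

- *(a) ReLU networks of gain $(d/\varepsilon)^{O(1)}$;*
- *(b) $(\chi,0)$-stable mixed CRFs with $\|J\|\le B$, for some constants $B,\chi$;*
- *(c) rectified Gaussian CRFs with $\|J\|\le\beta$, for any fixed $\beta\in(0,1)$.*

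*The following classes also represent the same sequences as one another:*

- *(a′) tanh networks of bounded depth;*
- *(b′) binary CRFs with $\|J\|\le\frac14(\varepsilon/d)^{\alpha}$, for some constant $\alpha>0$;*
- *(c′) CRFs as in (b′) whose graph is a forest.*

The proofs are in Appendix D. The passage from (a′) to (c′) is the construction of Li et al. stopped at finite $L$. The converse shows that their trees already capture every polynomial-size binary CRF with polynomially weak couplings, whatever its graph.

## 6 Conclusion, Limitations, and Future Work

For binary MNs with bounded coupling norm, inference is robustly a constant-depth forward pass exactly when long-range order is robustly absent. Stable pairwise MNs and ReLU networks of polynomial gain also have the same expressive power at polynomial size.

Our constants grow exponentially in $\chi\max(1,B)$, we have not optimized the exponent $4$ in the number of copies, and we report no experiments. The bound on $\|J\|$ excludes hard constraints between nodes.

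Two questions remain open. We do not know whether $\omega(0+)=0$ alone suffices for constant-depth inference, since Section 4 proves this only in the closure of the stable region. We also do not know whether binary nodes suffice in class (c) of Theorem 5.2.

## Appendix A. A Proof of an Approximate Log-Sobolev Inequality

Appendices A and B treat a $(\chi,\delta)$-stable mixed MN with $\|J\|\le B$. Put $a=\max(1,2B)$, so that $0\preceq A\preceq aI$. The letter $C$ denotes constants depending only on $B$ and $\chi$. We write $\mathcal W_1,\mathcal W_2$ for Wasserstein distances and $\mathcal I(p\|\nu)=\mathbb E_p\|\nabla\log(p/\nu)\|^2$ for relative Fisher information.

Let $\pi_i$ be the base measure of node $i$, and set

$$
\psi_i(z)=\log\int e^{zx-\|J\|x^2/2}\,\pi_i(dx),\qquad\sigma_i=\psi_i'.
$$

For a binary node, $\sigma_i=\tanh$. For a rectified Gaussian node, $\sigma_i$ is the mean of a truncated normal, which is convex with slope in $(0,1)$ (Sampford, 1953). In both cases $|\sigma_i(0)|\le1$, $0\le\sigma_i'\le1$, and $\sigma_i'$ has total variation at most $2$. For mixed models we use $\sigma=(\sigma_i)_i$ in place of $\tanh$ in (2).

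Fix $h$. Let $X\sim\mu_{J,h}$ and $\Phi=A^{1/2}X+G$, with $G$ an independent standard Gaussian. This is the Hubbard–Stratonovich transform. Expanding the joint density shows that the coordinates of $X$ are independent given $\Phi$, with

$$
\bar X:=\mathbb E[X\mid\Phi]=\sigma(h+A^{1/2}\Phi).
$$

It also shows that $\Phi$ has law $\nu\propto e^{-V}$, where

$$
V(\phi)=\tfrac12\|\phi\|^2-\Psi(\phi),\qquad\Psi(\phi)=\sum_i\psi_i\big((h+A^{1/2}\phi)_i\big).
$$

Here $\Psi$ is convex and $\|\nabla^2V\|\le a$, but $V$ need not be convex.

We use three standard facts. All laws on $\mathbb R^n$ below have finite second moment.

**(F1) Föllmer drift** (Lehec, 2013). Let $P$ be Wiener measure. If $\mathrm{KL}(Q\|P)<\infty$, then under $Q$ the path equals $\tilde W+\int w$, where $\tilde W$ is a Brownian motion, $w$ is adapted, and $\mathbb E\int\|w_t\|^2dt=2\,\mathrm{KL}(Q\|P)$. Conversely, the law $Q'$ of any process of this form satisfies $2\,\mathrm{KL}(Q'\|P)\le\mathbb E\int\|w_t\|^2dt$.

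**(F2) HWI inequality** (Villani, 2009, Chapter 20). Since $\nabla^2V\succeq-aI$,

$$
\mathrm{KL}(p\|\nu)\le\mathrm{KL}(q\|\nu)+\mathcal W_2(p,q)\sqrt{\mathcal I(p\|\nu)}+\tfrac a2\mathcal W_2(p,q)^2.
$$

**(F3) Entropy dissipation** (Bogachev et al., 2015, Section 7.4, with the chain rule of Ambrosio et al., 2008, Chapter 10). Let $d\phi_t=b_t\,dt+\sqrt2\,d\tilde W_t$, with $b$ adapted and $\mathbb E\int\|b_t\|^2dt<\infty$. Let $p_t$ be the law of $\phi_t$, and suppose $\mathrm{KL}(p_0\|\nu)<\infty$. Then $\mathrm{KL}(p_t\|\nu)$ is absolutely continuous. For almost every $t$, the Fisher information is finite and

$$
\tfrac d{dt}\mathrm{KL}(p_t\|\nu)\le-\tfrac34\mathcal I(p_t\|\nu)+\mathbb E\|b_t+\nabla V(\phi_t)\|^2.
$$

**Lemma A.1.** *Let $\Gamma=2\sqrt a\,e^{a\chi}$. Every law $p$ with $K=\mathrm{KL}(p\|\nu)<\infty$ satisfies*

$$
\mathcal W_2(p,\nu)\le\Gamma\big(\sqrt{2K}+\delta\sqrt n\big),\qquad K\le8\Gamma^2\,\mathcal I(p\|\nu)+32a^2\Gamma^4\delta^2n.
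$$

*Proof.* Observe $Y_t=tX+W'_t$, with $W'$ an independent Brownian motion. The posterior of $X$ at time $t$ is $\mu_{J-tI,h+Y_t}$. By the innovations representation (El Alaoui and Montanari, 2022), there is a Brownian motion $W$ with

$$
Y_t=W_t+\int_0^tm_{J-sI}(h+Y_s)\,ds.
$$

The drift is locally Lipschitz in $Y$, and it has linear growth by stability. The equation therefore has a unique solution $Y[W]$ for every continuous path $W$. For paths on $[0,a+1]$, define

$$
\mathcal T(W)=a^{-1}A^{1/2}\,Y_a[W]+(I-A/a)^{1/2}(W_{a+1}-W_a).
$$

Under $P$, the first term has the law of $A^{1/2}X$ plus independent $\mathcal N(0,A/a)$ noise. The second term is independent of the first, so $\mathcal T(W)\sim\nu$.

Stability and Grönwall's inequality give

$$
\|Y_a[W+\textstyle\int w]-Y_a[W]\|\le e^{a\chi}\big(\sqrt a\,\|w\|_{L^2}+a\delta\sqrt n\big).
$$

Consequently,

$$
\|\mathcal T(W+\textstyle\int w)-\mathcal T(W)\|\le\Gamma\big(\|w\|_{L^2}+\delta\sqrt n\big). \tag{A.1}
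$$

Define $Q$ by $dQ/dP=(dp/d\nu)\circ\mathcal T$. Then $\mathcal T$ has law $p$ under $Q$, and $\mathrm{KL}(Q\|P)=K$. Take $\tilde W$ and $w$ from (F1). For $\theta\in(0,1]$, let $q_\theta$ be the law of $\mathcal T(\tilde W+(1-\theta)\int w)$. By (F1), data processing and (A.1),

$$
\mathrm{KL}(q_\theta\|\nu)\le(1-\theta)^2K,\qquad\mathcal W_2(p,q_\theta)\le\Gamma\big(\theta\sqrt{2K}+\delta\sqrt n\big).
$$

Since $q_1=\nu$, the first claim follows. For the second, (F2) and Young's inequality give

$$
\theta K\le\frac{\mathcal I(p\|\nu)}{2a}+a\,\mathcal W_2(p,q_\theta)^2\le\frac{\mathcal I(p\|\nu)}{2a}+4a\Gamma^2\theta^2K+2a\Gamma^2\delta^2n.
$$

Take $\theta=1/(8a\Gamma^2)$ and rearrange. ∎

## Appendix B. A Proof of Matching Probabilities and Gradients

### B.1 One group of copies

Fix $r$ and drop it from the notation. Let $T=M\eta$, and let $W$ be a Brownian motion on $[-1,T]$ with $W_{-1}=0$ and law $P$. We realize the biases as

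$$
g_0=A^{1/2}W_0,\qquad g_{k+1}=(1-\eta)g_k+\sqrt2\,A^{1/2}(W_{(k+1)\eta}-W_{k\eta}).
$$

Thus $g_k=A^{1/2}\int c_k(t)\,dW_t$ for a deterministic scalar step function with $\int c_k^2\le3$.

The next lemma allows $W$ to have another law $Q$. This freedom will yield concentration.

**Lemma B.1.** *Suppose that $\|\sigma(h)\|\le H\sqrt n$ with $H\ge1$, that $a\eta\le1/6$, and that $\vartheta:=e^{aT}(aT)^D/D!\le1$. If $\kappa=\mathrm{KL}(Q\|P)<\infty$, then*

$$
\mathcal W_1\big(\mathrm{Law}_Q(u_M^{(D)}),\mathrm{Law}(\bar X)\big)\le C\big(\delta+\sqrt\eta+He^{-T/C}+H\vartheta\big)\sqrt n+C\sqrt\kappa .
$$

*Proof.* Work under $Q$, and write $W=\tilde W+\int w$ as in (F1). Set $\phi_0=W_0$, and for $t\in[k\eta,(k+1)\eta]$ define

$$
\phi_t=\phi_{k\eta}-(t-k\eta)\nabla V(\phi_{k\eta})+\sqrt2\,(W_t-W_{k\eta}).
$$

Let $u_k=\sigma(h+A^{1/2}\phi_{k\eta})$. Since $\nabla V(\phi_{k\eta})=\phi_{k\eta}-A^{1/2}u_k$, induction gives

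$$
u_k=\sigma\Big(h+g_k+\sum_{j<k}\eta(1-\eta)^{k-1-j}Au_j\Big). \tag{B.1}
$$

So $(u_k)$ is a fixed point of one layer of the network. Write $p_t$ for the law of $\phi_t$, and put $K_t=\mathrm{KL}(p_t\|\nu)$ and $\mathcal I_t=\mathcal I(p_t\|\nu)$.

*Initial entropy.* Let $p_*=\mathcal N(0,I)$. Then $\mathcal I(p_*\|\nu)=\mathbb E_{p_*}\|\nabla\Psi\|^2\le CH^2n$, so Lemma A.1 gives $\mathrm{KL}(p_*\|\nu)\le C(H^2+\delta^2)n$. Since $\log(p_*/\nu)+\Psi$ is constant,

$$
K_0=\mathrm{KL}(p_0\|p_*)+\mathrm{KL}(p_*\|\nu)+\mathbb E[\Psi(\tilde W_0)-\Psi(W_0)].
$$

The first term is at most $\kappa$. By convexity, the last is at most

$$
\mathbb E\langle\nabla\Psi(\tilde W_0),\tilde W_0-W_0\rangle\le\sqrt{2\kappa\,\mathcal I(p_*\|\nu)}.
$$

Hence $K_0\le C((H^2+\delta^2)n+\kappa)$.

*Decay of entropy.* We follow the interpolation method of Vempala and Wibisono (2019) and Balasubramanian et al. (2022), keeping track of $w$. Let $\Theta_t=\nabla V(\phi_t)-\nabla V(\phi_{k\eta})$. Then

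$$
\|\Theta_t\|\le a\eta\big(\|\nabla V(\phi_t)\|+\|\Theta_t\|\big)+\sqrt2\,a\|W_t-W_{k\eta}\|.
$$

As $a\eta\le1/6$, this implies

$$
\|\Theta_t\|^2\le3a^2\eta^2\|\nabla V(\phi_t)\|^2+6a^2\|W_t-W_{k\eta}\|^2.
$$

Expanding $\mathcal I_t$ and integrating its cross term by parts gives $\mathbb E\|\nabla V(\phi_t)\|^2\le\mathcal I_t+2an$. Also $\mathbb E\|W_t-W_{k\eta}\|^2\le2\eta n+4\eta\kappa$. Therefore

$$
\mathbb E\|\Theta_t\|^2\le\mathcal I_t/12+C\eta(n+\kappa).
$$

Apply (F3), in which $b_t+\nabla V(\phi_t)=\Theta_t+\sqrt2\,w_t$, and then Lemma A.1:

$$
\begin{aligned}
K_t'&\le-\tfrac12\mathcal I_t+C\eta(n+\kappa)+4\,\mathbb E\|w_t\|^2\\
&\le-\frac{K_t}{16\Gamma^2}+C\big((\eta+\delta^2)n+\kappa\big)+4\,\mathbb E\|w_t\|^2.
\end{aligned}
$$

Integrating gives $K_T\le C((H^2e^{-T/C}+\eta+\delta^2)n+\kappa)$. The map $\phi\mapsto\sigma(h+A^{1/2}\phi)$ is $\sqrt a$-Lipschitz. The first part of Lemma A.1 now proves the claimed bound with $u_M$ in place of $u_M^{(D)}$.

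*Finite depth.* We have $\mathbb E\|g_k\|\le\sqrt{3a}\,(\sqrt n+\sqrt{2\kappa})$. By (B.1),

$$
\|u_k\|\le H\sqrt n+\|g_k\|+a\eta\sum_{j<k}\|u_j\|,
$$

so $\mathbb E\|u_k\|\le Ce^{aT}(H\sqrt n+\sqrt\kappa)$.

The errors $e_k^{(\ell)}=\mathbb E\|u_k^{(\ell)}-u_k\|$ satisfy $e_k^{(\ell)}\le a\eta\sum_{j<k}e_j^{(\ell-1)}$. Induction yields

$$
e_M^{(D)}\le(a\eta)^D\binom MD\max_k\mathbb E\|u_k\|\le C\vartheta\,(H\sqrt n+\sqrt\kappa).
$$

Adding the two errors completes the proof. ∎

### B.2 All evidence at once

For a binary model, let $\mathcal H=\mathbb R^n$ and $H=1$. For a mixed model, fix $H\ge1$ and let $\mathcal H=\{h:\|h\|\le(H-1)\sqrt n\}$. In both cases $\|\sigma(h)\|\le H\sqrt n$ on $\mathcal H$. Write $\bar X_h$ for $\bar X$ at field $h$. For $\varepsilon\in(0,\frac12]$, put $\tau=\log(H/\varepsilon)$.

**Proposition B.2.** *There are parameters depending only on $B,\chi,H,\varepsilon$, with $D\le C\tau$ and $L\le C\tau^2\varepsilon^{-4}$, for which the following holds. Let $\mathcal F$ be a set of at most $6^n$ real $1$-Lipschitz functions on $\mathbb R^n$, and put $Z_f(h)=\frac1R\sum_rf(u^{(D)}_{r,M})$. With probability at least $1-\varepsilon$,*

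$$
|Z_f(h)-\mathbb Ef(\bar X_h)|\le(\varepsilon/2+C\delta)\sqrt n\qquad\text{for all }f\in\mathcal F,\ h\in\mathcal H.
$$

*Proof.* Take

$$
\eta=\varepsilon^2/C_1,\qquad M=\lceil C_1\tau/\eta\rceil,\qquad D=\lceil C_2\tau\rceil,\qquad R=\lceil C_3\tau/\varepsilon^2\rceil,
$$

with $C_1,C_2,C_3$ chosen large in that order. Note that $\vartheta\le e^{aT-D}$ once $D\ge e^2aT$. The bound in Lemma B.1 is then at most $b_0+C\sqrt\kappa$, where $b_0=(\varepsilon/32+C\delta)\sqrt n$. Taking $Q=P$ gives

$$
|\mathbb EZ_f(h)-\mathbb Ef(\bar X_h)|\le b_0. \tag{B.2}
$$

*Concentration.* We use the conditioning argument of Marton (1986). Fix $f$ and $h$, and suppose that the event $Z_f(h)-\mathbb Ef(\bar X_h)>b_0+s$ has probability $\alpha>0$. Condition the $R$ independent Brownian motions on this event, and let $Q_r$ be the resulting marginals. Relative entropy with respect to a product measure is superadditive, so $\sum_r\mathrm{KL}(Q_r\|P)\le\log(1/\alpha)$. Lemma B.1 and Jensen's inequality give

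$$
b_0+s\le b_0+C\sqrt{\log(1/\alpha)/R}.
$$

The same argument applies to $-f$. Together with (B.2), this shows that

$$
\Pr\big(|Z_f(h)-\mathbb EZ_f(h)|>2b_0+s\big)\le2e^{-Rs^2/C}. \tag{B.3}
$$

*A finite set of fields.* We construct a set $\mathcal G\subset\mathcal H$ with $\log|\mathcal G|\le Cn\tau$, a deterministic map $h\mapsto\hat h\in\mathcal G$, and a random variable $\Xi$ such that

$$
|Z_f(h)-Z_f(\hat h)|\le\Xi\ \text{ for all }f,h,\qquad\mathbb E\,\Xi\le\varepsilon^2\sqrt n/32. \tag{B.4}
$$

The constants in this step do not depend on $C_3$. Induction on $\ell$ in (2) gives

$$
\|u^{(\ell)}_{r,k}(h)-u^{(\ell)}_{r,k}(h')\|\le(1+a\eta)^k\|h-h'\|\le e^{aT}\|h-h'\|. \tag{B.5}
$$

In the mixed case, it suffices to take a net of the ball $\mathcal H$ of radius $\varepsilon^2e^{-aT}\sqrt n/64$.

In the binary case, first clip each coordinate of $h$ to $[-b,b]$, obtaining $\bar h$. For every real $z$,

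$$
|\tanh(h_i+z)-\tanh(\bar h_i+z)|\le(2+4|z|)/b.
$$

Indeed, the left side is at most $2e^{-b}$ when $|z|\le b/2$, and it is always at most $2$. The vector added to $h$ in (2) has norm at most $\|g_{r,k}\|+a\sqrt n$. The induction behind (B.5) therefore gives

$$
\|u^{(D)}_{r,M}(h)-u^{(D)}_{r,M}(\bar h)\|\le e^{aT}\big(6a\sqrt n+4\max_k\|g_{r,k}\|\big)/b.
$$

Since $\mathbb E\max_k\|g_{r,k}\|\le\sqrt{3a(M+1)n}$, a choice $b=\varepsilon^{-C}$ makes the mean of the right side at most $\varepsilon^2\sqrt n/64$. Now round $\bar h$ to a grid of spacing $\varepsilon^2e^{-aT}/64$ and average over $r$. This proves (B.4).

*Union bound.* Apply (B.3) with $s=\varepsilon\sqrt n/8$ to every pair in $\mathcal F\times\mathcal G$. For $C_3$ large, the total failure probability is at most $\varepsilon/2$. By Markov's inequality, $\Xi\le\varepsilon\sqrt n/16$ except with probability $\varepsilon/2$. Outside these events, for all $f$ and $h$,

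$$
|Z_f(h)-\mathbb Ef(\bar X_h)|\le\Xi+(2b_0+s)+\mathbb E\,\Xi+b_0\le(\varepsilon/2+C\delta)\sqrt n.\qquad∎
$$

**Proof of Theorem 3.1.** Let $\mathcal F$ consist of the maps $\langle v,\cdot\rangle$, with $v$ in a $\frac12$-net of the unit sphere of size at most $5^n$. The norm of a vector is at most twice the largest of these inner products, and $\mathbb E\bar X_h=m_J(h)$. Proposition B.2 thus gives, for binary and mixed models alike,

$$
\sup_{h\in\mathcal H}\|\mathsf N(h)-m_J(h)\|\le(\varepsilon+C\delta)\sqrt n.\qquad∎ \tag{B.6}
$$

**Proof of Theorem 3.2.** The function $f(u)=u^\top Su/(2\sqrt n)$ is $1$-Lipschitz on $[-1,1]^n$. Extend it to $\mathbb R^n$ by first projecting onto the cube. The coordinates of $X$ are independent given $\Phi$ and $S$ has zero diagonal, so

$$
\tfrac12\mathbb E[\bar X_h^\top S\bar X_h]=\tfrac12\mathbb E[X^\top SX]=\tfrac d{d\theta}F_{J+\theta S}(h)\big|_{\theta=0}.
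$$

Apply Proposition B.2 to $f$ and multiply by $\sqrt n$. ∎

## Appendix C. A Proof of the Dichotomy

All models in this appendix are binary. Write $F=F_J$ and $m=m_J$, and define

$$
\Delta_J(\chi)=\frac1n\sup_{h,u}\big[F(h+u)+F(h-u)-2F(h)-\chi\|u\|^2\big]\ \ge0.
$$

**Lemma C.1.** *For every $\gamma>0$, $\Delta_J(1/\gamma)\le\gamma\,\rho_\gamma(J)^2$.*

*Proof.* Fix $h$ and $u=rv$ with $\|v\|=1$. For $t\in\mathbb R$, let $X\sim\mu_{J+\gamma vv^\top,\,h+tv}$ and $\zeta=t+\gamma\langle v,X\rangle$. The mean $\mathbb E\zeta$ is continuous in $t$ and lies within $\gamma\sqrt n$ of $t$. We may therefore choose $t$ so that $\mathbb E\zeta=0$.

Put $q(s)=\mathbb E\,e^{-(s-\zeta)^2/(2\gamma)}\le1$. When we expand the square, the terms in $\langle v,x\rangle^2$ cancel, leaving

$$
\log q(s)=F(h+sv)-\frac{(s-t)^2}{2\gamma}+\text{const}.
$$

Take a second difference, then use $q\le1$ and Jensen's inequality:

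$$
F(h+u)+F(h-u)-2F(h)-\frac{r^2}\gamma=\log\frac{q(r)q(-r)}{q(0)^2}\le-2\log q(0)\le\frac{\mathbb E\zeta^2}\gamma .
$$

The last expression equals $\gamma\,\mathrm{Var}\langle v,X\rangle$, which is at most $\gamma\rho_\gamma(J)^2n$. ∎

**Lemma C.2.** *For every $\chi>0$, $J$ is $(5\chi,\,5\sqrt{\chi\Delta_J(\chi)})$-stable. Conversely, if $J$ is $(\chi,\delta)$-stable, then $\Delta_J(2\chi)\le\delta^2/(4\chi)$.*

*Proof.* Write $\Delta=\Delta_J(\chi)$. Convexity gives $F(h-z)\ge F(h)-\langle m(h),z\rangle$. Hence, for all $z$,

$$
0\le F(h+z)-F(h)-\langle m(h),z\rangle\le\chi\|z\|^2+\Delta n.
$$

Convexity also gives $\langle m(h+u),w\rangle\le F(h+u+w)-F(h+u)$. Using the upper bound at $z=u+w$ and the lower bound at $z=u$, we obtain

$$
\langle m(h+u)-m(h),w\rangle\le\chi\|u+w\|^2+\Delta n.
$$

Maximize over $w$ of norm $r=\|u\|+\sqrt{\Delta n/\chi}$. The right side is at most $5\chi r^2$, so $\|m(h+u)-m(h)\|\le5\chi r$. This is the first claim.

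For the second, the second difference of $F$ equals

$$
\int_0^1\langle m(h+su)-m(h-su),u\rangle\,ds\le\chi\|u\|^2+\delta\sqrt n\,\|u\|\le2\chi\|u\|^2+\frac{\delta^2n}{4\chi}.\qquad∎
$$

**Lemma C.3.** *If $E$ is symmetric and $\|E\|\le1/(4\chi)$, then $\Delta_{J+E}(2\chi)\le\Delta_J(\chi)$.*

*Proof.* Let $S=(E+\|E\|I)^{1/2}$, so that $2\chi\|S\|^2\le1$. Put $G(h,\phi)=F(h+S\phi)-\|\phi\|^2/2$. Gaussian integration shows that $F_{J+E}(h)=\log\int e^{G(h,\phi)}d\phi+\text{const}$. For all $\phi$ and $w$,

$$
\begin{aligned}
G(h+u,\phi+w)+G(h-u,\phi-w)-2G(h,\phi)&\le\chi\|u+Sw\|^2+\Delta_J(\chi)n-\|w\|^2\\
&\le2\chi\|u\|^2+\Delta_J(\chi)n.
\end{aligned}
$$

The Prékopa–Leindler inequality transfers this bound to the second difference of $F_{J+E}$. ∎

**Proof of Theorem 3.3.** Lemmas C.1 and C.2, with $\chi=1/\gamma$, give the stability claim. Theorem 3.1 then gives the upper bound.

For the lower bound, fix $h$ and a unit vector $v$. Let $X\sim\mu_{J,h}$, and put

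$$
Y=\langle v,X-m(h)\rangle,\qquad j=\langle v,m(h+v)-m(h-v)\rangle.
$$

By convexity of $F$, for either sign,

$$
\log\mathbb Ee^{\pm Y}=F(h\pm v)-F(h)\mp\langle m(h),v\rangle\le j.
$$

The function $s\mapsto\cosh\sqrt s$ is convex, so $\cosh\sqrt{\mathbb EY^2}\le\mathbb E\cosh Y\le e^j$. It follows that

$$
\sqrt{\mathbb EY^2}\le j+\log2\le2\Lambda+2\sqrt n\,\mathrm{err}_J(f)+\log2.
$$

The supremum of the left side over $h$ and $v$ is $\rho_0(J)\sqrt n$. ∎

**Proof of Theorem 3.4.** Theorem 3.3 gives $1\Rightarrow2$.

Assume 2. By Lemma C.2, $\Delta_{J_n}(2\chi)\to0$. By Lemma C.3, every $1/(8\chi)$-perturbation has $\Delta_{J_n+E_n}(4\chi)\to0$. Lemma C.2 makes it $(20\chi,o(1))$-stable, and Theorem 3.1 makes it feedforward. This proves 3.

The Lipschitz bound (B.5) gives $3\Rightarrow4$.

Assume 4, and choose $E_n$ with $\|E_n\|\le\gamma$ and $\rho_0(J_n+E_n)\ge\rho_\gamma(J_n)-1/n$. The lower bound in Theorem 3.3 gives $\limsup_n\rho_\gamma(J_n)\le2\varepsilon$ for every $\varepsilon>0$. This proves 1. ∎

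## Appendix D. A Proof of the Equivalence

**Proof of Theorem 5.1.** Let $x=(p,q)$. Expanding gives $\mathcal E(x)=\frac12\|x\|^2-\frac12x^\top Jx-\langle h,x\rangle+\text{const}$, where

$$
x^\top Jx=2\langle p-q,Wp\rangle-\|Wp\|^2,\qquad h=(c-W^\top c,\ -c).
$$

Since $\|W\|\le\beta/4$, we have $\|J\|\le2\sqrt2\,\|W\|+\|W\|^2\le\beta$. Thus $\mathcal E+t\|x\|^2/2$ is $(1-\beta)$-strongly convex for all $t\ge0$. The Brascamp–Lieb inequality on the orthant bounds the covariance by $1/(1-\beta)$ under every field, which gives stability.

On the orthant $\mathcal E\ge0$. Equality holds exactly when $p-q=Wp+c$ and $\langle p,q\rangle=0$, that is, when $p$ and $q$ are the positive and negative parts of $Wp+c$. Solving block by block gives a unique zero $x^*$, at which $p_k=\lambda_ku_k$.

Apply the divergence theorem to $(x-x^*)e^{-\mathcal E(x)}$. The boundary term is nonnegative because the orthant is convex, so

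$$
\mathbb E\langle\nabla\mathcal E(X),X-x^*\rangle\le2N.
$$

Optimality of $x^*$ and strong convexity give $\langle\nabla\mathcal E(x),x-x^*\rangle\ge(1-\beta)\|x-x^*\|^2$. Hence $\mathbb E\|X-x^*\|^2\le2N/(1-\beta)$. Since $\lambda_k\ge\lambda$, the last claim follows. ∎

**Proof of Theorem 5.2.** "Polynomial" means $(d/\varepsilon)^{O(1)}$. In each implication, $s\ge2$ is a polynomial bound on the size of a given model with error $\varepsilon/2$.

*(a)⇒(c).* Apply Theorem 5.1 with $\lambda=2s\varepsilon^{-1}\sqrt{2N/(1-\beta)}$, and output $\langle v,\mathbb Ep_D\rangle/\lambda+v_0$. Since $2^D\le\text{gain}$, we have

$$
\lambda_1\le\lambda\cdot\text{gain}^{\,1+\log_2(4/\beta)}.
$$

All parameters therefore have polynomial norm.

*(c)⇒(b).* This is the Brascamp–Lieb bound used above.

*(b)⇒(a).* All fields $Uy+b$ lie in $\mathcal H$ for a polynomial $H$. Apply (B.6) with accuracy $\varepsilon/(4s\sqrt n)$. By Markov's inequality, some successful draw has biases of polynomial norm. We obtain a network with activations $\sigma_i$ that is within $\varepsilon/4$ of the CRF. It has polynomial size, depth $D=O(\log(d/\varepsilon))$, and hidden weight norms at most $a$. Since $(2a)^D$ is polynomial, its preactivations lie in an interval $[-Z,Z]$ with $Z$ polynomial.

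Replace each $\sigma_i$ by its piecewise linear interpolant on a grid of spacing $\xi$ in this interval:

$$
\hat\sigma_i(z)=\sigma_i(-Z)+\sum_jc_j\,\mathrm{ReLU}(z-t_j).
$$

The interpolant is $1$-Lipschitz on $\mathbb R$ and within $\xi$ of $\sigma_i$ on $[-Z,Z]$. The output therefore changes by at most $\xi$ times a polynomial, and an inverse-polynomial $\xi$ suffices.

The bound on the variation of $\sigma_i'$ gives $\sum_j|c_j|\le3$. Implement term $j$ with incoming factor $\sqrt{|c_j|}$ and outgoing factor $\mathrm{sign}(c_j)\sqrt{|c_j|}$, and absorb the constants into the biases. Each hidden weight matrix is then multiplied on each side by a matrix of norm at most $\sqrt3$. The gain is at most $(3a)^D$, which is polynomial.

*(a′)⇒(c′).* We use the construction of Li et al. with finite $L$. Create one root for each unit of the last layer. Give a node of type $(k,i)$ the field $(U_ky+b_k)_i$. If $k>1$, attach to it $L$ new nodes of type $(k-1,j)$ for each $j$, with coupling $(W_k)_{ij}/L$. The forest has at most $D(sL)^D$ nodes.

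Variable elimination from the leaves gives the effective fields

$$
z_{k,i}=(U_ky+b_k)_i+\sum_jL\,\mathrm{artanh}\big(\tanh((W_k)_{ij}/L)\tanh z_{k-1,j}\big).
$$

The root means are $\tanh z_{D,i}$. For $|t|\le1$, differentiating in $w$ shows that

$$
|\mathrm{artanh}(t\tanh w)-tw|\le|w|^3/3.
$$

So the recursion differs from (3) by at most $s^4/L^2$ per unit, and the outputs differ by at most $s^{O(D)}/L^2$.

Write $J=P+P^\top$, where each row of $P$ lists the couplings from a node to the new nodes attached to it. These rows have disjoint supports and norm at most $s/\sqrt L$. Hence $\|J\|\le2s/\sqrt L$. Since $D$ is bounded, a polynomial $L$ meets all requirements.

*(c′)⇒(b′)* is immediate.

*(b′)⇒(a′).* The spectrum of $J$ has width at most $1/2$, so $J$ is $(2,0)$-stable by the first example in Section 4. As above, Theorem 3.1 gives a tanh network of polynomial size within $\varepsilon/4$ of the CRF.

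Since $\sum_{j<k}\eta(1-\eta)^{k-1-j}\le1$, the layer map in (2) contracts distances in the norm $\max_{r,k}\|u_{r,k}\|$ by the factor $\|A\|\le(\varepsilon/d)^\alpha$. Keeping only $D'\le D$ layers therefore changes $\mathsf N$ by at most $(\varepsilon/d)^{\alpha D'}\sqrt n$. A constant $D'$ makes the change in the output at most $\varepsilon/4$. ∎
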